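# The Price of Lookahead in Series-Parallel Congestion Games with Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $k$-lookahead outcome of a congestion game, the players move one at a time, and each solves the game formed by herself and her next $k-1$ successors. Groenland and Schäfer showed that in symmetric games on series-parallel graphs with affine delays, the total cost of a $1$-lookahead outcome is at most $4/3$ times the optimum. We show that, if ties are allowed, this guarantee deteriorates linearly with the lookahead. With $n\ge k$ players, the worst ratio on these graphs is $(1+o(1))(k-\frac{k^2}{2n})$ as $k\to\infty$, and no symmetric affine congestion game is asymptotically worse.

We obtain the exact leading term for polynomial delays of any fixed degree $p$ with non-negative coefficients, both for lookahead outcomes and for subgame-perfect outcomes. For symmetric games that need not be network games, we also show that removing all ties improves the worst case at full lookahead only by a factor $p+1+o(1)$.

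## 1 Introduction

Three commuters make a journey in two legs and choose their routes one after another. For the first leg there is a metro, which takes 2 minutes, and a single bike, which takes $x$ minutes when $x$ people ride it. For the second leg there are three roads, each taking $x$ minutes when $x$ people use it.

Suppose that player 1 takes the metro. Player 2 would like to take the bike and an empty road, for a total of 2 minutes. But player 3 is then indifferent between the metro and sharing the bike. She may therefore share the bike unless player 2 follows player 1 onto her road. Player 2 needs 3 minutes either way, so following is subgame-perfect. A tie on the first leg has caused needless congestion on the second.

The bike and the metro are borrowed from Groenland and Schäfer [7], who introduced $k$-lookahead outcomes and proved two guarantees for their total cost in symmetric network games. On series-parallel graphs with affine delays, $1$-lookahead outcomes are within a factor $4/3$ of the optimum, with or without ties. On extension-parallel graphs without ties, the $k$-lookahead outcomes are the Nash equilibria for every $k$, and hence within a factor $5/2$ for affine delays [5]. Does a constant bound hold on series-parallel graphs for every $k$? Does one hold for all symmetric games without ties?

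The example does not settle the first question. The damage is small, and player 1 can avoid it by taking the bike herself. We show that such threats can be amplified and protected against this kind of sabotage. The answer to both questions is no.

**Our model.** We use the model of [7] with the utilitarian social cost. Throughout, $p\ge1$ is a fixed integer, and all delays are polynomials of degree at most $p$ with non-negative coefficients.

**Our results.**

1. For symmetric $n$-player games on series-parallel graphs, with ties allowed, the worst $k$-Lookahead Price of Anarchy is
$$(1+o(1))\,\frac{k^p}{(p+1)^{p-1}}\Big(1-\frac{p}{p+1}\cdot\frac kn\Big)$$
as $k\to\infty$, uniformly in $n\ge k$. No symmetric congestion game is asymptotically worse. If $n/k\to\infty$, no asymmetric one is either. (See Section 3.)

2. For the same class, the worst Sequential Price of Anarchy is $(1+o(1))\,n^p/(p+1)^{p+1}$. Thus the inefficiency persists when all players predict the tie-breaking correctly. (See Section 3.)

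3. For generic symmetric congestion games, not necessarily on networks, the worst $n$-Lookahead Price of Anarchy is also $(1+o(1))\,n^p/(p+1)^{p+1}$. At full lookahead, ties therefore account for a factor of asymptotically $p+1$. (See Section 4.)

**Related work.** The Sequential Price of Anarchy is due to Paes Leme et al. [11]. For affine congestion games, de Jong and Uetz [8] determined it for two and three players. The closest result to ours is the $\Omega(\sqrt n)$ lower bound of Correa et al. [6] for symmetric affine games on general networks; see [3] for a summary of the known bounds. To our knowledge, no unbounded lower bound was known on series-parallel graphs. Chen and Xu [4] give upper bounds in terms of $k$ for scheduling on unrelated machines.

From [6] we take the idea of enforcing a wasteful plan by having successors crowd the resources of a deviator. Supporting an outcome by the worst continuation equilibria goes back to Abreu [1], and building threats from multiple equilibria at the end of play to Benoit and Krishna [2]. In our construction each punishment is enforced by slightly milder ones, although a path can use only one arc from each bundle of parallel arcs.

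## 2 Lookahead outcomes and threats

**Congestion games.** Each player $i\in[n]$ chooses a set $A_i$ of resources from a finite action set. The *load* $x(A)_r$ is the number of players using $r$, and player $i$ pays $c_i(A)=\sum_{r\in A_i}d_r(x(A)_r)$. We write $SC(A)=\sum_i c_i(A)$ and assume that its minimum $\mathrm{OPT}$ is positive. The *entry cost* of an action $P$ at load $x$ is $\sum_{r\in P}d_r(x_r+1)$.

A game is *symmetric* if all action sets agree. It is a *symmetric network congestion game* (SNCG) if the actions are the origin–destination paths of a directed multigraph. An *SP-graph* is built from single arcs by series and parallel composition. A game is *generic* if $A_j\ne B_j$ implies $c_j(A)\ne c_j(B)$ for all profiles $A,B$ of any common subset of the players.

**$k$-lookahead outcomes.** After relabelling, the players move in the order $1,\dots,n$. Put
$$h_i=\min\{k,n-i+1\},\qquad I_i=\{i,\dots,i+h_i-1\}.$$
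A profile $A$ is a *$k$-lookahead outcome* if each $A_i$ is the first action of a subgame-perfect outcome (SPO) of the game played by $I_i$ on top of the load of $A_1,\dots,A_{i-1}$.

The largest value of $SC(A)/\mathrm{OPT}$ over all orders and all such outcomes is the $k$-LPoA. The corresponding value for SPOs is the SPoA. Every SPO is an $n$-lookahead outcome. In a generic game the converse holds, since every subgame has a unique subgame-perfect equilibrium.

**Threats.** In a symmetric game, a *position* $(x,t)$ consists of the current load and the number $t\ge1$ of players left, including the mover. For each action $P$, consider the mover's largest cost over all SPOs of the subgame following $P$. The *threat value* $\theta(x,t)$ is the minimum of this cost over $P$. The following criterion is standard (cf. [1]).

**Lemma 1.** *A play is an SPO if every player's final cost is at most the threat value of the position at which she moves.*

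*Proof.* By induction, the play after the first action is an SPO. After every other first action, choose an equilibrium that is worst for the first player. She then has no profitable deviation. ∎

**Crowds.** Fix $0<\lambda<1/(p+1)$ and put $g_j=(j+1)^p-1$. There is a positive integer $K$ such that
$$(j+1)^{p+1}\le K+\sum_{1\le q\le j/\lambda-3}g_{\lfloor\lambda q\rfloor}\qquad\text{for all integers }j\ge1. \tag{1}$$
Indeed, the sum is asymptotic to $j^{p+1}/(\lambda(p+1))$, so $K$ is needed for only finitely many $j$. Every term of the sum has $\lfloor\lambda q\rfloor\le j-1$.

The next lemma is McNaughton's wrap-around rule [9].

**Lemma 2.** *Let $j,L$ be positive integers. Suppose that at most $L$ players have budgets $b_s\in[0,(j+1)^p]$ with total at least $(j+1)^{p+1}$. Then there are sets $Y_s\subseteq[L]$ with $|Y_s|(j+1)^p/L\le b_s$ that cover each element of $[L]$ exactly $j$ times.*

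*Proof.* The numbers $m_s=\lfloor Lb_s/(j+1)^p\rfloor$ are at most $L$ and sum to at least $L(j+1)-L=Lj$. Write out the list $1,\dots,L$ a total of $j$ times, and cut it into consecutive pieces of lengths at most $m_s$. ∎

## 3 Symmetric games on series-parallel graphs

Define
$$\Lambda(n,k)=\frac{1}{(p+1)^{p-1}\,n}\sum_{i=1}^n h_i^p=(1+O(1/k))\,\frac{k^p}{(p+1)^{p-1}}\Big(1-\frac p{p+1}\cdot\frac kn\Big).$$
In this section, $o(1)$ refers to $k\to\infty$ and is uniform in $n\ge k$. For the SPoA we take $k=n$. Our main result is the following.

**Theorem 3.** *Over all $n$-player SNCGs on SP-graphs, generic or not, the supremum of the $k$-LPoA is $(1+o(1))\Lambda(n,k)$, and the supremum of the SPoA is $(1+o(1))\,n^p/(p+1)^{p+1}$.*

The upper bounds do not use the network. We prove them in Appendix A in the following form.

**Proposition 4.** *Every $n$-player congestion game satisfies*
$$k\text{-LPoA}\le(1+o(1))\frac{k^p}{(p+1)^{p-1}},\qquad \mathrm{SPoA}\le(1+o(1))\frac{n^p}{(p+1)^{p+1}}.$$
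*If it is symmetric, then $k\text{-LPoA}\le(1+o(1))\Lambda(n,k)$. The error terms do not depend on the game.*

### 3.1 The network

Fix an integer $M\ge K$, put $\varepsilon=K/M$, and let $n\ge k\ge M+3$. The network is a series composition of the following bundles of parallel arcs.

- One *control bundle* has a *metro* of constant delay $2\varepsilon$ and $M+\lfloor(k-M-1)/2\rfloor$ *bikes* of delay $\varepsilon x$.
- Each of $k$ *threat bundles* has $n$ arcs of delay $x^p/k$.
- Each of $\kappa n^p$ *waste bundles*, where $\kappa=\lceil\sqrt k\rceil$, has an arc of delay $0$ and a *detour* of delay $x^p/n^p$.

Every player pays at least $1$ in the threat bundles, and $\mathrm{OPT}\le(1+2\varepsilon)n$. We only consider positions $(x,t)$ where $t\le k$ and $x$ is the load of at most $n-t$ players. Thus every mover finds an unused arc in each threat bundle.

At a position with $e$ unused bikes, put
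$$u=e-M,\qquad v=t-1-e.$$
Taking an unused bike lowers $u$ by one and leaves $v$ unchanged. Every other move lowers $v$ by one and leaves $u$ unchanged. Our threats need $M$ unused bikes to serve as rewards, and they need the unused bikes to run out before the last player moves. So $\min\{u,v\}$ measures how much sabotage a position can absorb.

For $v\ge0$, the *balancing rule* takes an unused bike if $e\ge1$ and either $v=0$ or $u>v$. Otherwise it takes the metro. A player plays *plainly* if she follows this rule, takes unused arcs in the threat bundles and avoids all detours.

**Lemma 5.** *Suppose that the players follow the balancing rule from a position with $v\ge0$.*

1. *Every later position has $v\ge0$, and the last player takes the metro.*
2. *Suppose that $\min\{u,v\}\ge m\ge0$ at the start. When $s\ge M+1$ players are left, $\min\{u,v\}\ge\min\{m,\lfloor(s-M-1)/2\rfloor\}$. When $2\le s\le M+1$ players are left, the mover takes an unused bike.*

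*Proof.* If $v=0$ and $t\ge2$, then $e\ge1$, so the mover takes an unused bike and $v$ stays $0$. If $t=1$, then $v\ge0$ forces $e=0$. This gives the first part.

For the second part, note that $u+v=s-M-1$. While this sum is positive, the rule lowers a largest one of $u,v$. The minimum first drops when $u=v$, and from then on they differ by at most one until $u=v=0$. This happens at $s=M+1$, after which $v$ stays $0$. ∎

### 3.2 Credible threats

**Lemma 6.** *If $v\ge0$, then $\theta(x,t)\ge1+2\varepsilon$.*

*Proof.* We use induction on $t$. If the mover does not take an unused bike, she pays at least $1+2\varepsilon$ whatever happens. If she does, then $t\ge2$ and $v$ is unchanged. Let her successors play plainly, except that the last one shares her bike. Each successor moves at a position with $v\ge0$ and pays at most $1+2\varepsilon$. By induction and Lemma 1 this continuation is an SPO, and it costs the mover at least $1+2\varepsilon$. ∎

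Put $\ell(t)=\max\{0,\lfloor\lambda(t-M-1)\rfloor\}$.

**Lemma 7.** *Suppose that $1\le j\le\ell(t)$ and $\min\{u,v\}\ge j$ at $(x,t)$. After any path $P$ of the mover there is an SPO in which she pays at least $2\varepsilon$ in the control bundle and each threat arc $r\in P$ ends with load $\max\{x_r+1,j+1\}$. In particular,*
$$\theta(x,t)\ge1+2\varepsilon+g_j.$$

*Proof.* We use induction on $j$. After $P$ we have $\min\{u,v\}\ge j-1$. Index each successor by the number $s$ of players left when she moves, and give her the budget
$$b_s=\begin{cases}\varepsilon&\text{if }2\le s\le M+1,\\ g_{\ell(s)}&\text{if }1\le s-M-1\le j/\lambda-3,\\ 0&\text{otherwise.}\end{cases}$$
All these successors exist, because $t-M-1\ge j/\lambda$. Since $M\varepsilon=K$, inequality (1) allows us to apply Lemma 2 with $L=k$. We obtain sets $Y_s$ of threat bundles.

Let the successors play plainly, with two exceptions:

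- In each bundle of $Y_s$, successor $s$ takes the arc of $P$ if its current load is at most $j$.
- If $P$ contains a previously unused bike, the last player shares it.

This gives the stated loads and control cost. Every threat arc of $P$ that a successor joins ends with load $j+1$, and she is alone on her other threat arcs. So successor $s$ pays at most $1+b_s$ in the threat bundles.

It remains to check the condition of Lemma 1. If $2\le s\le M+1$, successor $s$ rides a bike alone by Lemma 5, and pays at most $1+2\varepsilon$ in total. The same bound holds if $b_s=0$. In both cases Lemma 6 applies.

Every other successor has $1\le\ell(s)\le j-1$ and pays at most $1+2\varepsilon+g_{\ell(s)}$. By Lemma 5 and $\lambda<1/2$, she moves at a position with
$$\min\{u,v\}\ge\min\{j-1,\lfloor(s-M-1)/2\rfloor\}\ge\ell(s).$$
By induction, her threat value is at least her cost. ∎

### 3.3 Inefficiency of lookahead outcomes

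*Proof of Theorem 3.* By Proposition 4, only the lower bounds remain. Define a profile $A$ in which player $i$ acts as follows.

- She takes the metro if $i\le n-k$. Otherwise she follows the balancing rule with $t=h_i$.
- She takes unused arcs in the threat bundles.
- She takes the detours in the longest initial segment of the waste bundles whose total entry cost is at most $g_{\ell(h_i)}$, and no other detours.

The first $n-k+1$ players all face $t=k$, $u=\lfloor(k-M-1)/2\rfloor$ and $v=\lceil(k-M-1)/2\rceil\ge1$. By Lemma 5, every player $i$ therefore faces $v\ge0$, and also $\min\{u,v\}\ge\ell(h_i)$ if $\ell(h_i)\ge1$. By Lemmas 6 and 7, her threat value is at least $1+2\varepsilon+g_{\ell(h_i)}$.

In the game that player $i$ solves, let her play $A_i$ and let her successors play plainly. She then pays at most her threat value. Her successors face $v\ge0$ and pay at most $1+2\varepsilon$. By Lemmas 1 and 6 this play is an SPO. Hence $A$ is a $k$-lookahead outcome.

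Let $\Phi$ be the sum of all entry costs on detours. A single detour never costs more than $1$. So a player who omits some detour contributes at least $g_{\ell(h_i)}-1=\lambda^ph_i^p-O(k^{p-1})$ to $\Phi$. The $m$th player to take all detours has entry cost at least $\kappa m^p$ on them. This cost is at most $k^p$, so there are only $o(k)$ such players. Since $\sum_i h_i^p\ge nk^p/(p+1)$, we get
$$\Phi\ge(1-o(1))\,\lambda^p\sum_i h_i^p.$$

With $\delta=k^{-1/(4p)}$, every integer $y\ge0$ satisfies
$$\sum_{m=1}^y m^p\le\frac{y^{p+1}}{p+1}+y^p\le\Big(\frac1{p+1}+\delta\Big)y^{p+1}+k^{1/4}.$$
Apply this to the final load of each detour, divide by $n^p$ and sum. This gives $\Phi\le(\frac1{p+1}+\delta)SC(A)+\kappa k^{1/4}$, and therefore
$$\frac{SC(A)}{\mathrm{OPT}}\ge(1-o(1))\frac{(\lambda(p+1))^p}{1+2\varepsilon}\,\Lambda(n,k).$$

For the SPoA, take $k=n$ and $j=\ell(n)$. Let player 1 take the metro and no detours, and let the others respond as in Lemma 7. She pays exactly $1+2\varepsilon+g_j$, which is at most her threat value, so the whole play is an SPO. Her threat arcs alone contribute $(j+1)^{p+1}=(1-o(1))(\lambda n)^{p+1}$ to its social cost.

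Both bounds follow by choosing $\lambda$ close to $1/(p+1)$ and then $M$ large. ∎

## 4 Extension to generic games

Without ties, equilibrium behaviour depends only on the loads, so the players cannot react directly to the order of earlier moves. Threats can nevertheless be sustained if we allow arbitrary action sets.

**Theorem 8.** *Over all generic symmetric $n$-player congestion games, the supremum of the $n$-LPoA is $(1+o(1))\,n^p/(p+1)^{p+1}$ as $n\to\infty$.*

The upper bound is the SPoA bound of Proposition 4. For the lower bound, we construct a symmetric game in which *every* SPO is expensive, and then perturb it. Each player is asked to adopt a new name and list the earlier names, which makes the order of compliant moves recoverable. Player $n-1$ fines the others according to this record, and player $n$ checks that she has done so.

### 4.1 Prescribed moves

Let $n$ be large, and put $\beta=n^{-4}$, $\gamma=n^{-8}$ and $L=2^{p+1}/\gamma$. We first show that an incentive of size $\gamma$ is enough to start the threats.

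**Lemma 9.** *For each $t\le n+1$ there are integers $z_{t,l}\ge1$ for $l\in[L]$, and sets $Y_{t,s}\subseteq[L]$ that are empty unless $3\le s\le t-3$, with the following properties. Each $l$ lies in exactly $z_{t,l}-1$ of the sets $Y_{t,s}$, and*
$$\frac1L\sum_{l\in Y_{t,s}}z_{t,l}^p\le b_s+\frac\gamma2,\qquad\text{where } b_s=\frac1L\sum_{l\in[L]}z_{s,l}^p-1. \tag{2}$$
*Moreover, $z_{n+1,l}\ge\lambda n-O(\log n)$ for all $l$.*

*Proof.* Define $a_t=\min\{L,\sum_{3\le s\le t-3}(1+\lfloor a_s/2\rfloor)\}$. This sequence is non-decreasing, $a_6=1$, and $a_{t+6}\ge\min\{L,2a_t\}$. Hence $a_t=L$ for $t\ge t_0:=6+6\lceil\log_2L\rceil$. Put $t_1=t_0+K$ and $j_t=\lfloor\lambda(t-t_1)\rfloor$.

If $j_t\le0$, choose disjoint sets $Y_{t,s}$ of sizes at most $1+\lfloor a_s/2\rfloor$ and total size $a_t$. Then $b_t=(2^p-1)a_t/L$. Inequality (2) holds because $2^p/L=\gamma/2$ and $2^{p-1}\le2^p-1$.

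If $j_t\ge1$, apply Lemma 2 with $j=j_t$. Use the budget $1\le b_s$ for $t_0\le s<t_1$, and the budget $g_{\lfloor\lambda q\rfloor}\le b_s$ for $s=t_1+q$ with $1\le q\le j/\lambda-3$. These indices are at most $t-3$, and the budgets suffice by (1). We get $z_{t,l}=j_t+1$ and $b_t=g_{j_t}$. ∎

Note that $b_s=0$ for $s\le5$.

**Moves.** Every *name* $v\in[n^2]$ owns $L$ *main* resources $(v,l)$ of delay $x^p/L$ and $2n$ *fine* resources of delay $\gamma x$. A dummy name $0$ owns $L$ main resources only. There are two kinds of moves.

- An *ordinary move* has a name $v\in[n^2]$ and *lists* a multiset of at most $n-2$ names from $[n^2]$. It uses all resources of $v$, together with an arbitrary set $X$ of further resources owned by listed names or by $0$.
- The *observer move* with name $v\in[n^2]$ lists nothing and uses only the resources of $v$. It is regarded as distinct from all ordinary moves.

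For each multiset $H$ of at most $n-2$ moves, we define an ordinary move $\pi(H)$ by induction on $|H|$. Its name is the smallest one in $[n^2]$ that no member of $H$ has or lists. It lists the names of the members of $H$, with multiplicity. To specify its set $X$ we need some terminology.

A *top* of a multiset $H$ is a move $m\in H$ with $m=\pi(H-m)$. A top lists the names of all other members, and no other member has or lists its name. So there is at most one top. We call $H$ *clean* if it has a top, and *dirty* otherwise.

Removing tops repeatedly leaves a dirty multiset $J$, possibly empty, called the *core*. The removed moves form the *chain*. A chain move removed from a multiset of size $i$ has *rank* $i+|J|$, which lies between $1$ and $2i-1$. Core moves have rank $0$. Only core moves can share a name. Adding $\pi(H)$ to $H$ changes neither the core nor the existing ranks.

**Lemma 10.**

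1. *If $H$ is clean, no member of $H$ is the top of a multiset strictly containing $H$. In particular, $H+m$ is dirty for $m\ne\pi(H)$.*
2. *In any multiset $J$, all moves $m$ for which $J-m$ has a chain of length at least two have the same name.*

*Proof.* For the first part, the top of $H$ lists too few names, and the other members do not list its name.

For the second, let $m\ne m'$ be two such moves, and let $f,f'$ be the tops of $J-m$ and $J-m'$. If $f=f'$, these two multisets have the same names, so $m$ and $m'$ have the same name.

Suppose that $f\ne f'$. We cannot have both $f'\in J-m$ and $f\in J-m'$, since $f$ would then be a member of $J-m'$ listing the name of its top. By symmetry we may thus assume $f'=m$. Then $J-m-m'$ has a top $h$. If $f=m'$, then $f=\pi(J-m-m')=f'$, which we excluded. So $f\in J-m-m'$. As $h$ lists fewer names than $f$, we have $h\ne f$, and so $h$ lists the name of $f$. This contradicts $f$ being the top of $J-m$. ∎

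We call the name in the second part the *victim* of $J$. If there is no such move, the victim is $0$. We can now specify the set $X$ of $\pi(H)$. Let $J$ be the core of $H$, and put $t=n-|J|+1$ and $s=n-|H|$.

- If $|H|\le n-3$, let $v$ be the victim of $J$. Then $X$ consists of those resources $(v,l)$ with $l\in Y_{t,s}$ whose load under $H$ is less than $z_{t,l}$. In particular, $X$ is empty unless the chain of $H$ has length at least two.
- If $|H|=n-2$, then for each name of a move $m\in H$, the set $X$ contains the first $2n-\operatorname{rank}(m)$ fine resources of that name. It contains nothing else.

### 4.2 Enforcing the prescribed moves

Each ordinary move is an action. The observer move with name $v$ gives one action $(v,\Gamma)$ for every multiset $\Gamma$ of $n-1$ moves, called its *guess*. Put $\tau=1$ for observer actions with a dirty guess, and $\tau=0$ for all other actions. We add two groups of resources.

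**A collective penalty.** The *type* of an action is the pair $(v,\tau)$, where $v$ is its name. For any two distinct types $(v,\tau)$ and $(v',\tau')$, add a resource of delay $\beta(\tau+\tau')x$ used by all actions of either type. The total slope $\sigma(\tau)$ of the resources of a type depends only on $\tau$, and $\sigma(\tau)\ge2\beta\tau$. Player $i$ thus pays at least $\sigma(\tau_i)+\sum_{j\ne i}\beta(\tau_i+\tau_j)$ on these resources, with equality if her name is unique. Adding a constant delay to the actions with $\tau=0$ turns this expression into
$$C+\beta\sum_{j\ne i}\tau_j,\qquad\text{where } C=\sigma(1)+(n-1)\beta=o(1).$$
So a player with a unique name can penalise all others at no cost to herself.

**A reward for guessing.** View multisets of moves as vectors of multiplicities. For each observer action $(v,\Gamma)$ and each move $m$ with a name other than $v$, add a resource of delay $2\eta(n-\Gamma_m)x$. It is used by $(v,\Gamma)$ and by all actions with move $m$.

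Suppose that the other players' moves form a multiset $F$ in which no move has name $v$. The action $(v,\Gamma)$ pays $\sum_m2\eta(n-\Gamma_m)(1+F_m)$ on the resources indexed by it. After adding a suitable private constant delay, its cost on this whole group is $\eta\|\Gamma-F\|^2$ plus a term independent of $\Gamma$.

Choose $\eta>0$ so small that this group always costs each player less than $\gamma/8$. Finally, add a constant delay $\gamma/8$ to every ordinary action.

A player's *surcharge* is her cost on main and fine resources minus $1+2n\gamma$. It is non-negative. Given the actions before player $i$, put $c=1+2n\gamma+C+\beta\sum_{j<i}\tau_j$. Her cost is at least
$$c+\text{surcharge}+\beta\sum_{j>i}\tau_j, \tag{3}$$
and it exceeds (3) by less than $\gamma/4$ if her name is unique.

**Lemma 11.** *Consider any subgame-perfect equilibrium and any history, and let $H$ be the multiset of its moves. The mover plays $\pi(H)$ if $|H|\le n-4$, or if $H$ is clean and $|H|\le n-2$.*

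*Proof.* We use backward induction. Let $F$ denote the multiset of the first $n-1$ moves.

*Player $n$.* Some name in $[n^2]$ has all its resources unused. An observer action with such a name costs less than $c+\gamma/8$. An ordinary action costs at least $c+\gamma/8$. Any other name gives a surcharge of at least $\min\{\gamma,(2^p-1)/L\}\ge\gamma/4$. So she observes under a name with unused resources, and her unique best guess is $F$. She changes nobody's surcharge, and $\tau_n=1$ exactly when $F$ is dirty.

*Player $n-1$.* Playing $\pi(H)$ costs less than $c+2n^3\gamma+\gamma/4<c+\beta$. So she always makes $F$ clean. If $H$ is clean, Lemma 10 forces her to play $\pi(H)$.

Since $F$ is clean, each move $m\in F$ other than the top has surcharge at least $(2n-\operatorname{rank}(m))\gamma$. The top has surcharge at least $2n\gamma$, because its set $X$ contains at least $2n$ fine resources.

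*The cost of complying.* Let $|H|\le n-3$ and $s=n-|H|$. If the mover plays $\pi(H)$, then by induction all later players up to $n-1$ follow $\pi$. Her name stays unique, and only player $n-1$ uses any of its resources besides her. Each resource $(v,l)$ in her set $X$ ends with load at most $z_{t,l}$. By (2), and since her rank is positive, she pays less than
$$\begin{cases}c+2n\gamma+b_s&\text{if the chain of $H$ has length at least two,}\\ c+2n\gamma&\text{otherwise.}\end{cases} \tag{4}$$
If $H$ is dirty, her rank is $2|H|+1$, so she even pays less than
$$c+(2n-2|H|)\gamma. \tag{5}$$

*Player $n-2$.* Suppose that $H$ is clean and she plays $m\ne\pi(H)$. By Lemma 10, either $m$ is the top of $F$, or the next move is the top and the core is $H+m$. Either way her surcharge is at least $2n\gamma$. As $b_3=0$, this is worse than (4).

Suppose instead that $H$ is dirty. By (5), her equilibrium move is not the top of $F$ and has rank at least $2n-5$. Hence the chain of $F$ consists only of her move and the top. In this case, therefore, all earlier players have surcharge at least $2n\gamma$.

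*Earlier players.* Let $|H|\le n-4$, and suppose that the mover plays $m\ne\pi(H)$.

If $H+m$ is clean, then $H$ is dirty and $m$ is not the top of $H+m$. So $m$ has rank at most $2|H|$. The later players follow $\pi$ and preserve this rank, so she does worse than (5).

If $H+m$ is dirty and $|H|=n-4$, her surcharge is at least $2n\gamma$ by the analysis of player $n-2$. As $b_4=0$, this is worse than (4).

If $H+m$ is dirty and $|H|<n-4$, the later players follow $\pi$ and the core is $H+m$. Her fine resources thus contribute at least $2n\gamma$ to her surcharge. If the chain of $H$ has length at least two, her name is moreover the victim of $H+m$. Her main resources then reach loads at least $z_{s,l}$, which contributes a further $b_s$. Again she does worse than (4). ∎

*Proof of Theorem 8.* By Lemma 11, the first $n-1$ players follow $\pi$ in every SPO. The core is empty, so each main resource of the dummy name receives load $z_{n+1,l}-1$. By Lemma 9, the social cost is at least $(1-o(1))(\lambda n)^{p+1}$. Ordinary moves with distinct names and $X=\emptyset$ show that $\mathrm{OPT}\le(1+o(1))n$.

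We now remove ties by a small perturbation, as in [7, 10]. Give every action a private resource of constant delay. Choose these delays distinct, and smaller than both $1/n$ and every non-zero difference between costs in partial profiles. The new game is generic. It preserves all strict preferences, so its subgame-perfect equilibrium is also one of the old game. Letting $\lambda$ approach $1/(p+1)$ completes the proof. ∎

Since $\Lambda(n,n)=(1+o(1))\,n^p/(p+1)^p$, we can compare this with Section 3.

**Corollary 12.** *The worst $n$-LPoA of symmetric $n$-player congestion games is $p+1+o(1)$ times the worst $n$-LPoA of generic ones. If the number of players is unrestricted, the worst $k$-LPoA of generic symmetric games is $\Theta(k^p)$.*

## 5 Future work

Our bounds are asymptotic, and we do not determine the worst $k$-LPoA on SP-graphs for small $k\ge2$. The construction of Section 3 uses many bundles and history-dependent tie-breaking. It would be interesting to know what remains with a bounded number of bundles, or under a common tie-breaking rule as defined in [7].

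The games of Section 4 are very large and are not network games. We leave open whether generic SNCGs attain the bound of Theorem 8. For generic symmetric games with an unrestricted number of players, our bounds on the $k$-LPoA still differ by a factor $(p+1)^2$.

## Appendix A: Proof of Proposition 4

Every delay function satisfies $d(\alpha z)\le\alpha^pd(z)$ for $\alpha\ge1$ and $z\ge0$. Consequently,
$$d(y+z)\le2^p(d(y)+d(z)),\qquad \sum_{m=1}^{y}d(x+m)\ge\frac{y\,d(x+y)}{p+1}, \tag{6}$$
where the second inequality uses $d(x+m)\ge(m/y)^pd(x+y)$.

Fix a $k$-lookahead outcome $A$ and an optimal profile $O$. Put $\omega_j=c_j(O)$ and $E_j(z)=\sum_{r\in O_j}d_r(z_r)$. Call an action of player $j$ at load $x$ *tame* if its entry cost is at most $\sum_{r\in O_j}d_r(x_r+k)$.

The action $O_j$ is tame. So is every action in an SPO with at most $k$ players, since the player could have chosen $O_j$. In particular, all actions of $A$ are tame.

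**Lemma 13.** *Suppose that the players of a set $I$ successively take tame actions, raising the load from $x$ to $z$. For all sufficiently large $k$,*
$$\sum_{j\in I}E_j(z)\le C_0\sum_{j\in I}\big(E_j(x)+k^{p-1/2}\omega_j\big),$$
*where $C_0$ and the threshold for $k$ depend only on $p$.*

*Proof.* Let $o$ be the load of $(O_j)_{j\in I}$, and let $y=z-x$. Write
$$E=\sum_r o_rd_r(z_r),\qquad E'=\sum_r o_rd_r(x_r),\qquad Q=\sum_r o_rd_r(o_r)\le\sum_{j\in I}\omega_j.$$
Summing the entry costs and using (6) gives
$$S:=\sum_r y_rd_r(z_r)\le(p+1)\sum_r o_rd_r(z_r+k)\le(p+1)2^p(E+k^pQ).$$
Splitting the resources according to whether $y_r\ge\sqrt k\,o_r$ gives
$$E\le S/\sqrt k+2^p(E'+k^{p/2}Q).$$
For $\sqrt k\ge(p+1)2^{p+1}$, substitute the first bound into the second and rearrange, using $p/2\le p-1/2$. ∎

Put $\zeta_j=E_j(x(A))+k^{p-1/2}\omega_j$. Since $E_j(0)\le\omega_j$, Lemma 13 applied to $A$ gives
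$$\sum_j\zeta_j=O(k^{p-1/2})\,\mathrm{OPT}. \tag{7}$$
Fix $\delta\in(0,1)$, and let $C_\delta$ be a sufficiently large constant depending on $p$ and $\delta$. Define
$$w_j=\big((1+\delta)^p\omega_j\big)^{1/(p+1)},\qquad W_i=\sum_{j\in I_i}w_j,\qquad T_i=C_\delta\sum_{j\in I_i}\zeta_j,$$
$$R_i=T_i^{1/(p+1)}+\frac{(1+\delta)^p}{p+1}W_i.$$

**Lemma 14.** *In every SPO of the game played by $I_i$ after $A_1,\dots,A_{i-1}$, the players of $I_i$ pay at most $R_i^{p+1}$ in total, and player $i$ pays at most $C_\delta\zeta_i+w_iR_i^p$.*

*Proof.* Write $I_i=\{i,\dots,m\}$. A *$j$-play* of this game starts with tame actions of players $i,\dots,j-1$. It continues either with an SPO, or with $O_j$ followed by an SPO. All its actions are tame. Let $Z_j$ be the largest total cost of players $j,\dots,m$ in a $j$-play.

Consider a $j$-play in which $j$ chooses $O_j$. Let $x$ be the load she faces, and let $y$ be the load of players $j,\dots,m$. For $r\in O_j$ we have $y_r\ge1$. If $x_r>\delta y_r$, then $d_r(x_r+y_r)\le(1+1/\delta)^pd_r(x_r)$. Otherwise $d_r(x_r+y_r)\le(1+\delta)^py_r^pd_r(1)$, which implies
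$$d_r(x_r+y_r)\le\big((1+\delta)^pd_r(1)\big)^{1/(p+1)}\big(y_rd_r(x_r+y_r)\big)^{p/(p+1)}.$$
By Hölder's inequality, she pays at most
$$(1+1/\delta)^pE_j(x)+w_jZ_j^{p/(p+1)}. \tag{8}$$
This bound also holds if she plays subgame-perfectly, since deviating to $O_j$ produces a $j$-play.

In any $j$-play, (8) therefore applies to every player $l\ge j$, with the load that she faces. Sum these bounds and apply Lemma 13, noting that the starting load is at most $x(A)$. We obtain
$$Z_j\le T_i+\sum_{l=j}^m w_lZ_l^{p/(p+1)}=:V_j^{p+1}.$$
Put $V_{m+1}=T_i^{1/(p+1)}$. Since $\zeta_l\ge\omega_l$ and $C_\delta$ is large, $w_l\le\delta V_{m+1}$ for all $l\in I_i$. If $T_i=0$ the lemma is immediate, so assume $T_i>0$. Then
$$V_j^{p+1}-V_{j+1}^{p+1}\le w_jV_j^p.$$
The left side is at least $V_j^p(V_j-V_{j+1})$, so $V_j\le V_{j+1}+w_j\le(1+\delta)V_{j+1}$. It is also at least $(p+1)V_{j+1}^p(V_j-V_{j+1})$, so
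$$V_j-V_{j+1}\le\frac{(1+\delta)^p}{p+1}\,w_j.$$
Summing gives $Z_i\le V_i^{p+1}\le R_i^{p+1}$. The bound for player $i$ follows from (8). ∎

*Proof of Proposition 4.* The entry cost of $A_i$ is at most the cost that player $i$ anticipates. By (6) and Lemma 14,
$$SC(A)\le(p+1)\sum_i\big(C_\delta\zeta_i+w_iR_i^p\big).$$
Each player lies in at most $k$ of the sets $I_i$. So (7) gives $\sum_iT_i=O(k^{p+1/2})\,\mathrm{OPT}$, and Hölder's inequality gives $\sum_iw_iT_i^{p/(p+1)}=o(k^p)\,\mathrm{OPT}$. By the inequalities of Young and Jensen,
$$w_iW_i^p\le(1+\delta)^ph_i^p\,\bar\omega_i,\qquad\text{where }\bar\omega_i=\frac1{p+1}\Big(\omega_i+\frac p{h_i}\sum_{j\in I_i}\omega_j\Big).$$
Applying $(a+b)^p\le(1+1/\delta)^pa^p+(1+\delta)^pb^p$ to $R_i^p$, we conclude that
$$SC(A)\le\frac{(1+\delta)^{p^2+2p}}{(p+1)^{p-1}}\sum_ih_i^p\,\bar\omega_i+o(k^p)\,\mathrm{OPT}. \tag{9}$$

In every game, $\sum_ih_i^p\bar\omega_i\le k^p\,\mathrm{OPT}$. In a symmetric game, all $n$ cyclic shifts of $O$ are optimal, and averaging (9) over them replaces each $\bar\omega_i$ by $\mathrm{OPT}/n$. Since $\Lambda(n,k)\ge k^p/(p+1)^p$ and $\delta$ is arbitrary, both bounds on the $k$-LPoA follow.

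Finally, let $A$ be an SPO and take $k=n$. Lemma 14 gives $SC(A)\le R_1^{p+1}$. By (7) we have $T_1=o(n^p)\,\mathrm{OPT}$, and by Hölder's inequality $W_1^{p+1}\le(1+\delta)^pn^p\,\mathrm{OPT}$. Since $\delta$ is arbitrary, the bound on the SPoA follows. ∎
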